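# How Many Agents Is Diversity Worth in Cooperative Multi-Agent Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Bettini and Prorok showed that reward curvature predicts when specialists beat identical agents in one-shot task allocation. They left open what transition dynamics contribute. We measure the value of diversity by the number of extra agents that one shared randomized policy needs in order to match the best team of $N$ specialists. For every monotone double-aggregator reward on $D\le N$ task scores, and all dynamics that are independent across agents, $O(\sqrt{ND}\log N)$ extra agents suffice. No curvature or continuity is assumed, and the bound is optimal up to the logarithm. We then characterize the dynamics that reward diversity. In a finite environment, at small error, the number of extra agents is $\Theta(\sqrt N)$ if a covering number $\tau$ of the dynamics exceeds one, and $o(\sqrt N)$ otherwise. We also find the sharp asymptotics for the one-shot game. Finally, public signals raise the worst case to $N\ln M+O(N)$ for $M$ tasks per step, whatever the horizon.

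## 1 Introduction

A designer whose homogeneous team underperforms can give the agents separate policies, or can deploy more copies of the same agent. Comparing these options measures diversity in a unit that does not depend on the scale of the reward. How many identical agents does it take to replace $N$ specialists?

We study this question in the framework of Amir et al. (2026). There, an inner aggregator turns the efforts spent on a task into a score, and an outer aggregator turns the scores into a reward. Their theorems concern a single deterministic allocation and require Schur-convexity or Schur-concavity. They identify the interaction between dynamics and rewards as a key open question. We keep only symmetry and monotonicity, allow stochastic dynamics, and let the shared policy randomize, as policies in multi-agent reinforcement learning (MARL) usually do.

**A Universal Bound.** For any heterogeneous team we construct one shared policy that matches it using $\tilde O(\sqrt{ND})$ extra agents (Theorem 3.1). The same policy works for all rewards. It follows that a shared policy can be substantially beaten only when the last $\tilde O(\sqrt{ND})$ agents contribute substantially to the optimum. For any fixed reward, such team sizes have density zero.

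**The Role of Dynamics.** A linear program determined by the environment decides whether order $\sqrt N$ extra agents are ever needed. For deterministic dynamics its value also gives the leading constant at small error (Theorem 3.2). The number of extra agents can become linear in $N$ when agents must commit before a public signal reveals what is wanted (Theorem 3.4).

**Technique.** Letting $N+o(N)$ agents each imitate a uniformly random specialist fails, because a given specialist is missed with probability about $1/e$. Under noisy dynamics we also cannot tell in advance which agents will matter. We instead couple the two teams so that, on every task, the sorted efforts of the larger team dominate those of the smaller one. The coupling places its mismatches on outcomes that are easy to replace.

### 1.1 Related Works

**Parameter Sharing.** Sharing can be very costly in particular games (Kuba et al., 2022; Fu et al., 2022), and is lossless under suitable observation conditions (Chen et al., 2022). Mean-field team theory proves asymptotic optimality of symmetric randomized policies under continuity assumptions on how costs depend on the empirical distribution (Sanjari et al., 2024; Braun et al., 2026). Our rewards can jump from zero to one when a single agent changes its effort.

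**Heterogeneous versus Identical Samples.** Correlation-gap bounds give constant-factor comparisons for submodular objectives (Agrawal et al., 2012). Han and Niles-Weed (2024) bound the divergence between a shuffled independent sample and an i.i.d. sample from the average law. Their bounds require overlap between the laws, whereas specialists may have disjoint supports.

**Borrowed Ideas.** Pricing a design restriction in extra participants follows Bulow and Klemperer (1996). Square-root safety margins are classical in queueing (Halfin and Whitt, 1981). Our number $\tau$ is a version of coverability (Xie et al., 2023), and our mixture weights resemble sensitivity sampling (Langberg and Schulman, 2010). We select samples from a Poisson process as in Popov and Teixeira (2015) and Li and El Gamal (2018), one agent at a time as in Marton (1996). The new ingredient is the selection order in Lemma A.1.

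## 2 Problem Setting

Each agent acts in its own copy of a partially observed Markov decision process, and the copies are independent. An agent's trajectory determines an *effort vector* $x\in\mathbb R_{\ge0}^D$. A policy $\pi$ may use memory and private randomness, and induces a law $\mu_\pi$ on effort vectors. A *mixture* of policies draws one of them privately at the start and then follows it.

Let $\mathbf a_j$ list the agents' efforts in coordinate $j$. A *reward* is a measurable function
$$R=U\bigl(T_1(\mathbf a_1),\dots,T_D(\mathbf a_D)\bigr)\in[0,1],$$
where $U$ is non-decreasing and each $T_j$ is symmetric and non-decreasing. To compare team sizes, we let $T_j$ accept lists of any finite length, and require that appending an entry never lowers it. Any aggregator of $N$ entries extends in this way: apply it to the $N$ largest entries, padding with zeros if necessary.

**Homogeneous vs. Heterogeneous Strategies.** Let $R_{\rm het}(N)$ be the supremum of the expected reward over policies $\pi_1,\dots,\pi_N$. Let $R_{\rm hom}(N)$ be the supremum when all agents use the same policy, with no identifiers and no shared randomness. Both are non-decreasing in $N$. Put $\Delta R(N)=R_{\rm het}(N)-R_{\rm hom}(N)$.

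Our baseline is thus parameter sharing. It is stronger than the baseline of identical deterministic allocations in Amir et al. (2026), for which extra agents need not help at all.

**Definition 2.1 (Staffing Premium).** The *premium* $k_\varepsilon(N)$ of an environment is the least integer $k\ge0$ such that
$$R_{\rm hom}(N+k)\ge R_{\rm het}(N)-\varepsilon\qquad\text{for every reward }R.$$

**MARL Extension.** With $M$ tasks and a one-shot or terminal reward, $D=M$. With rewards over $H$ steps, a coordinate is a task–step pair and $D=MH$. This covers normalized discounted returns, deadlines, and any other monotone function of the score history.

**Examples.** In the *allocation game* of Amir et al., an agent chooses any $x\ge0$ with $\sum_{j=1}^M x_j\le1$. In its discrete version the entries are binary. Noisy navigation to fixed goals, without interaction between agents, also fits the model.

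## 3 Analysis

All proofs are in Appendix A. We start with a bound valid in every environment.

**Theorem 3.1 (Square-Root Staffing Law).** *Let $D\le N$, $0<\varepsilon<1$, $\ell=\ln(4ND/\varepsilon)$ and $k=\lceil44\,\ell\sqrt{ND}\rceil$. For any policies $\pi_1,\dots,\pi_N$ there is a mixture $\pi$ of them with the following property. For every reward, if the original team has expected reward $V$, then $N+k$ agents sharing $\pi$ have expected reward at least*
$$(1-\varepsilon)V-e^{-D\ell}.$$
*In particular, $k_{2\varepsilon}(N)\le k$.*

The mixture is explicit. It gives extra weight to policies whose outcomes tend to rank near the top on some task. The theorem also constrains the gain at equal team sizes.

**Corollary 3.1 (Heterogeneity Gain Requires Scarce Agents).** *With $k$ as above and $N-k\ge D$, every reward satisfies*
$$\Delta R(N)\le R_{\rm het}(N)-R_{\rm het}(N-k)+2\varepsilon .$$
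*Moreover, for an absolute constant $C$ and all $n\ge\max(D,2)$,*
$$\frac1n\sum_{N=1}^n\Delta R(N)\le C\sqrt{D/n}\,\ln n .$$

**Which Dynamics Reward Diversity?** Call an environment *finite* if its horizon, states, actions and observations are finite. Every policy is then equivalent to a mixture of finitely many deterministic ones. Call an environment *deterministic* if each deterministic policy produces a single effort vector.

**Definition 3.1 (Cover Number).** In a finite environment, a *goal* is an event $A=\{x_j\ge c\}$, where some policy gives $x_j=c$ with positive probability. Write $p_A(\pi)=\mu_\pi(A)$ and $p_A^*=\max_\pi p_A(\pi)$. The *cover number* is
$$\tau=\min_\pi\max_A\frac{p_A^*}{p_A(\pi)}\ \ge1 .$$

Thus $\tau=1$ exactly when one policy maximizes the probability of every goal. For deterministic dynamics, $\tau$ is the fractional number of trajectories needed to cover all goals. In the discrete allocation game it equals $M$.

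Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.2 (Cover Number Dichotomy).** *Fix a finite environment with $G$ goals, and let $0<\varepsilon<1/2$. As $N\to\infty$:*

1. *$\limsup k_\varepsilon(N)/\sqrt N\le z_{\varepsilon/G}\sqrt{\tau-1}$.*
2. *If $\tau>1$, then $\liminf k_\varepsilon(N)/\sqrt N>0$ for all sufficiently small $\varepsilon$.*
3. *If the environment is deterministic, then $\liminf k_\varepsilon(N)/\sqrt N\ge z_\varepsilon\sqrt{\tau-1}$.*

For every finite deterministic environment with $\tau>1$, letting $N\to\infty$ and then $\varepsilon\to0$ therefore gives
$$k_\varepsilon(N)=(1+o(1))\sqrt{2(\tau-1)N\ln(1/\varepsilon)} .$$

**The Allocation Game.** For $y\ge0$, let $\Lambda(y)\ge1$ solve $\Lambda-1-\ln\Lambda=y$.

**Theorem 3.3 (Sharp Premium of the Allocation Game).** *Fix $0<\varepsilon<1$. In the continuous or discrete allocation game, as $M\to\infty$ and uniformly over $N\ge M$,*
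$$k_\varepsilon(N)=(1+o(1))\,N\Bigl(\Lambda\bigl(\tfrac{M\ln M}{N}\bigr)-1\Bigr).$$
*The lower bound is attained with $U=\min$ and a Schur-convex $T$.*

This expression is asymptotic to $\sqrt{2NM\ln M}$ when $N\gg M\ln M$, and to $M\ln M$ when $N\ll M\ln M$. It is always at least $\sqrt{2NM\ln M}$, so Theorem 3.1 is optimal up to its logarithm. The concave–convex rewards singled out by Amir et al. are asymptotically extremal among all rewards.

**Coupled Dynamics.** We now relax independence in two ways. First, allow a *public signal*: a random process, unaffected by the agents, on which their transitions, observations and rewards may depend. Agents are independent conditionally on the signal.

**Theorem 3.4 (Public Signals and Arbitrary Horizons).** *Let $0<\varepsilon\le1/2$. Suppose the return is a nonnegative weighted sum of stepwise rewards, each on $M$ tasks, and allow a public signal. If*
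$$n\ge N+(N+3\sqrt N)\bigl(\ln(M/\varepsilon)+4\bigr),$$
*then $n$ agents sharing the uniform mixture of $\pi_1,\dots,\pi_N$ obtain at least $1-\varepsilon$ times that team's expected return.*

*Conversely, for $N\ge\max(M,2)$ there is such an environment, with $U=\min$ and $T=\max$, in which every shared policy needs $n\ge(N-1)\ln(M/(2\varepsilon))$ to obtain $(1-\varepsilon)R_{\rm het}(N)$.*

Second, allow feedback through a *shared state*. At each of $H$ steps, all agents observe a state $z$ from a finite set. Each draws its efforts independently, from a law it chooses in a convex set depending on $(t,z)$. The reward and next state depend on $z$ and the $M$ task scores. Agents have no private state, and returns from every state lie in $[0,1]$.

**Corollary 3.2 (Monotone Feedback).** *Let $M\le N$ and $0<\varepsilon<1$. Suppose that, at every step and state, the immediate reward plus the expected optimal continuation value of $N$ heterogeneous agents is non-decreasing in the scores. Then one shared policy with $\lceil44\sqrt{NM}\ln(8NMH/\varepsilon)\rceil$ extra agents loses at most $\varepsilon$.*

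Some monotonicity is necessary. If the episode pays only when exactly one agent works at the first step, then any $n\ge2$ identical agents succeed with probability at most $1/2$.

## 4 Discussion

The table collects the results for fixed small $\varepsilon$ and $N\ge D,M$.

| Dynamics | Extra agents, worst-case reward |
|---|---|
| Fixed finite environment, $\tau=1$ | $o(\sqrt N)$ |
| Fixed finite environment, $\tau>1$ | $\Theta(\sqrt N)$ |
| Worst independent dynamics | $\tilde\Theta(\sqrt{ND})$ |
| Worst shared state with monotone feedback | $\tilde\Theta(\sqrt{NM})$ |
| Worst public signal, stepwise rewards | $N\ln M+O(N)$ |

Curvature indicates whether agents should behave differently. Whether they need different policies to do so depends on how scarce they are and on what the dynamics force them to commit to. Appendix B lists what remains open.

## A Formal Analysis

### A.1 Preliminaries

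We identify a list of effort vectors with its counting measure. Say that $Y$ *dominates* $X$ if $Y\{x_j\ge c\}\ge X\{x_j\ge c\}$ for all $j$ and all $c\ge0$. Comparing sorted columns shows that $R(Y)\ge R(X)$ for every reward.

**Poisson Teams.** A Poisson process $\Pi$ with intensity $\sum_i\nu_i\mu_i$ consists of $\mathrm{Poi}(\nu)$ independent draws from the mixture $\sum_i\nu_i\mu_i/\nu$, where $\nu=\sum_i\nu_i$. Hence $n$ agents sharing this mixture earn at least
$$\mathbb E\bigl[R(\Pi);\,|\Pi|\le n\bigr].\tag{1}$$
We use the standard tail bound
$$\Pr\bigl(\mathrm{Poi}(\nu)>\nu+\sqrt{2\nu x}+x\bigr)\le e^{-x}.\tag{2}$$

**Ranks.** Fix laws $\mu_1,\dots,\mu_N$. Attach an independent uniform label $v\in[0,1]$ to each effort vector, and keep the notation $\mu_i$ for the labelled laws. Put $m=\sum_i\mu_i$ and
$$\rho_j(x,v)=m\{y:y_j>x_j\}+v\,m\{y:y_j=x_j\},\qquad A_{j,r}=\{\rho_j\le r\}.$$
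Then $m(A_{j,r})=\min(r,N)$ for $r\ge0$. Each set $\{x_j\ge c\}$ equals some $A_{j,r}$ up to an $m$-null set, and it suffices to check domination at rational $c$. For lists drawn from these laws, domination therefore follows almost surely from the count inequalities on all the sets $A_{j,r}$.

**Weighting by the Reward.** We will construct $X=(X_1,\dots,X_N)$ adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_N$, so that $X_i$ has law $\mu_i$ given $\mathcal F_{i-1}$. We may assume $V=\mathbb ER(X)>0$.

Let $f_i(x_1,\dots,x_i)$ be $R$ integrated over its remaining arguments against $\mu_{i+1},\dots,\mu_N$. Set
$$w_i(x)=\frac{f_i(X_1,\dots,X_{i-1},x)}{f_{i-1}(X_1,\dots,X_{i-1})},$$
with $w_i\equiv1$ if the denominator vanishes. This function is known before step $i$, and $\int w_i\,d\mu_i=1$.

Define $d\mathbb Q=(R(X)/V)\,d\mathbb P$. Since $\mathbb E[R(X)\mid\mathcal F_i]=f_i(X_1,\dots,X_i)$, the measures agree on $\mathcal F_0$. For nonnegative $\mathcal F_i$-measurable $Y$,
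$$\mathbb E_{\mathbb Q}[Y\mid\mathcal F_{i-1}]=\mathbb E[w_i(X_i)Y\mid\mathcal F_{i-1}].\tag{3}$$
If $\Pi$ dominates $X$ on an event $\mathcal G$, then
$$\mathbb E[R(\Pi);\mathcal G]\ge V\,\mathbb Q(\mathcal G).\tag{4}$$

### A.2 Coupling One Agent to a Poisson Process

**Lemma A.1 (Surplus Covers Shortfall).** *Let $\mu$ be a probability law on a standard Borel space $E$. Let $w\ge0$ satisfy $\int w\,d\mu=1$, and let $\varphi:E\to[0,1]$ satisfy $\lambda:=1/\int\varphi\,d\mu<\infty$. One can construct a Poisson process $\Pi$ of intensity $\lambda\mu$, a point $X\sim\mu$, a shortfall $L\in\{0,\delta_X\}$ and a surplus counting measure $S$, with*
$$\Pi\ge\delta_X-L+S,$$
*such that:*

1. *$\mathbb E[S(A)^2\mid X]\le(1+\lambda)\mathbb E[S(A)\mid X]$ for every measurable $A$.*
2. *Given $X$, the size $|\Pi|$ is stochastically at most $1+\mathrm{Poi}(\lambda)$.*
3. *The measures $\bar L=\mathbb E[w(X)L]$ and $\bar S=\mathbb E[w(X)S]$ satisfy $\bar L\le\varphi\,\bar S$ and $\bar S\le\lambda\mu$.*

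*The process $\Pi$ is constructed without reference to $w$.*

*Proof.* Define the priority $\psi=w/\varphi$, with $\psi=\infty$ where $\varphi=0$. Give each point a fresh uniform label $v'$ and set
$$u(x)=\mu\{\psi>\psi(x)\}+v'\mu\{\psi=\psi(x)\}.$$
We absorb the label into $x$. Under $\mu$, the variable $u$ is uniform on $[0,1]$. Also, $u(y)<u(x)$ implies $\psi(y)\ge\psi(x)$.

Take a Poisson process of pairs $(x,h)$ with intensity $\mu(dx)\,dh$ on $E\times[0,\infty)$. Let $\Pi$ consist of the points with $h\le\lambda$. Call a pair *eligible* if $h\le1/(1-u(x))$, and let $X$ be the eligible point with least $u$.

The eligible $u$-values form a Poisson process on $[0,1)$ of rate $1/(1-u)$. There is none below $u$ with probability $1-u$. These two factors cancel, so $X\sim\mu$.

Given $X$, its height is uniform on $[0,1/(1-u(X))]$. The other pairs form a Poisson process with the original intensity, restricted to the complement of the earlier eligible region.

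Set $L=\delta_X$ if the height of $X$ exceeds $\lambda$, and $L=0$ otherwise. Let $S$ consist of the points of $\Pi$ with $u>u(X)$. This gives the displayed inequality and claim 2. Given the labelled point $X$, the count $S(A)$ is Poisson with mean at most $\lambda$, which gives claim 1.

For claim 3, put $W(x)=\int_{u(y)<u(x)}w(y)\,\mu(dy)\le1$. Then
$$\frac{d\bar L}{d\mu}(x)=w(x)\bigl(1-\lambda(1-u(x))\bigr)_+,\qquad \frac{d\bar S}{d\mu}(x)=\lambda W(x).$$
If $\varphi(x)>0$, every earlier $y$ satisfies $w(y)\ge\psi(x)\varphi(y)$. Since $\varphi\le1$,
$$W(x)\ge\psi(x)\int_{u(y)<u(x)}\varphi\,d\mu\ \ge\ \frac{w(x)}{\varphi(x)}\Bigl(\frac1\lambda-(1-u(x))\Bigr)_+ ,$$
as required. If $\varphi(x)=0$, then $u(x)\le\mu\{\varphi=0\}\le1-1/\lambda$, so the density of $\bar L$ vanishes. ∎

### A.3 Proof of Theorem 3.1

**The mixture.** Let $\mu_i=\mu_{\pi_i}$, and set
$$b=\sqrt{N/D}\ge1,\qquad \eta=16\ell/b,\qquad \rho=\min_j\rho_j,\qquad \varphi=(1-b/\rho)_+ .$$
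Put $\beta_i=\int(1-\varphi)\,d\mu_i$. Since each rank has Lebesgue distribution on $[0,N]$ under $m$,
$$\sum_i\beta_i\le D\int_0^N\min(1,b/r)\,dr\le Db(1+\ln N)\le Db\ell .$$

Call $i$ *heavy* if $\mu_i\{\rho\le4b\}>1/4$, and *light* otherwise. Since $m\{\rho\le4b\}\le4Db$, at most $16Db$ agents are heavy. For them, set $\lambda_i=\ell$.

A light agent has $\beta_i\le1/4+1/4$. For it, set $\lambda_i=1/(1-\beta_i)\le1+2\beta_i\le2$.

The shared policy chooses $\pi_i$ with probability proportional to $\lambda_i+\eta$. These weights do not involve the reward, and their sum satisfies
$$\nu\le N+2Db\ell+16Db\ell+\eta N=N+34\,\ell\sqrt{ND}.\tag{5}$$

**The coupling.** Fix a reward. Let $\mathcal F_0$ be generated by a Poisson process $Z$ of intensity $\eta m$. Process the agents in order, using fresh randomness at each step.

- For light $i$, apply Lemma A.1 to $(\mu_i,w_i,\varphi)$ to obtain $\Pi_i,X_i,L_i,S_i$.
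- For heavy $i$, let $\Pi_i$ be the first $\mathrm{Poi}(\ell)$ terms of an i.i.d. sequence from $\mu_i$. Let $X_i$ be the first term of that sequence.

Because $\Pi_i$ does not depend on $w_i$, the process $\Pi=Z+\sum_i\Pi_i$ is Poisson under $\mathbb P$, with intensity $\sum_i(\lambda_i+\eta)\mu_i$.

For heavy $i$, the size of $\Pi_i$ is independent of $X_i$ and the past. By (3), $\mathbb Q(\Pi_i=0)=e^{-\ell}$.

Suppose no heavy $\Pi_i$ is empty, and that for all $j$ and all integers $1\le g\le N$,
$$\sum_{i\text{ light}}L_i(A_{j,g})\le\sum_{i\text{ light}}S_i(A_{j,g-1})+Z(A_{j,g-1}).\tag{6}$$
Then $\Pi(A_{j,r})\ge X(A_{j,r})$ for every $r\in[g-1,g]$, so $\Pi$ dominates $X$.

**Failure of (6).** If $g\le b$, then $\varphi=0$ on $A_{j,g}$. The left side of (6) then vanishes $\mathbb Q$-almost surely.

Let $g>b$, so that $g\ge2$. Put $\theta=b/(4g)<1/4$ and $B=A_{j,g}\setminus A_{j,g-1}$. For light $i$, let
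$$Y_i=L_i(A_{j,g})-S_i(A_{j,g-1})\le1 .$$
Let $d$ and $s$ be the $\mathbb Q$-expectations of its two terms given $\mathcal F_{i-1}$. On $A_{j,g}$ we have $\varphi\le1-4\theta$. Lemma A.1 and (3) give
$$d\le(1-4\theta)s+2\mu_i(B),\qquad \mathbb E_{\mathbb Q}[Y_i^2\mid\mathcal F_{i-1}]\le d+3s .$$
Using $e^y\le1+y+y^2$ for $y\le1$,
$$
\begin{aligned}
\mathbb E_{\mathbb Q}[e^{\theta Y_i}\mid\mathcal F_{i-1}]
&\le1+\theta(d-s)+\theta^2(d+3s)\\
&\le1+2(\theta+\theta^2)\mu_i(B)\ \le\ e^{\mu_i(B)} .
\end{aligned}
$$
Since $m(B)=1$, iteration gives $\mathbb E_{\mathbb Q}[e^{\theta\sum_iY_i}\mid\mathcal F_0]\le e$. Also,
$$\mathbb E_{\mathbb Q}\,e^{-\theta Z(A_{j,g-1})}=e^{-\eta(g-1)(1-e^{-\theta})}\le e^{-\eta g\theta/4}=e^{-\ell}.$$
By Markov's inequality, (6) fails with $\mathbb Q$-probability at most $e^{1-\ell}$.

**Conclusion.** Domination fails with $\mathbb Q$-probability at most $(eND+N)e^{-\ell}\le\varepsilon$. By (4), $\mathbb ER(\Pi)\ge(1-\varepsilon)V$.

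From (5), $\nu\le35\ell N$, and hence
$$\nu+\sqrt{2\nu D\ell}+D\ell\le N+(34+\sqrt{70}+1)\,\ell\sqrt{ND}\le N+k .$$
Now (1), (2) and $R\le1$ prove the stated bound. The bound on $k_{2\varepsilon}$ follows from $e^{-D\ell}\le\varepsilon$. ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

Apply Theorem 3.1 to a team of size $N-k$. It needs at most $k$ extra agents, so $R_{\rm hom}(N)\ge R_{\rm het}(N-k)-2\varepsilon$. This is the first claim of Corollary 3.1.

For the second, take $\varepsilon=1/n$ and $K=\lceil44\sqrt{nD}\ln(4n^2D)\rceil$. Sum the inequality $R_{\rm hom}(N+K)\ge R_{\rm het}(N)-2/n$ over $D\le N\le n-K$. At most $D+K$ values of $R_{\rm het}$ are left unmatched, so $\sum_{N\le n}\Delta R(N)\le D+K+2$. ∎

For Corollary 3.2, fix a step and a state. The immediate reward plus the expected optimal heterogeneous continuation value is a reward in our sense, with $D=M$. Its heterogeneous optimum is the value of that state.

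Theorem 3.1 with parameter $\varepsilon/(2H)$ gives a shared effort law that loses at most $\varepsilon/H$ against this optimum. Use that law at each step and state. Backward induction bounds the total loss by $\varepsilon$. ∎

### A.5 Proof of Theorem 3.2

Let $K$ be the vector counting the agents that achieve each goal. Domination is the coordinatewise order on these vectors.

For a distribution $\alpha$ over deterministic policies, let $p(\alpha)$ be the mean vector of goal indicators. Their covariance under the mixture $\alpha$ is $C+B$. Here $C$ is the $\alpha$-average of their covariances under the individual policies, and $B=\operatorname{Cov}_{\pi\sim\alpha}p(\pi)$.

**Part 1.** Fix $\kappa>z_{\varepsilon/G}\sqrt{\tau-1}$. Choose $\tau'>\tau$ and $z>z_{\varepsilon/G}$ with $\kappa=z\sqrt{\tau'-1}$.

The tangent to the concave function $z\sqrt{x(1-x)}$ at $x=1/\tau'$ is strictly positive on $[0,1]$, and equals $\kappa/\tau'$ at that point. It therefore has the form
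$$\beta/\tau'+(\kappa-\beta)x\ \ge\ z\sqrt{x(1-x)},\qquad\text{with }\beta>0.\tag{7}$$

Suppose $k_\varepsilon(N)>\lceil\kappa\sqrt N\rceil$ for infinitely many $N$. For each, choose a reward witnessing this and an optimal team of deterministic policies. Let $\alpha_N$ be that team's empirical distribution of policies. Along a subsequence, $\alpha_N\to\alpha$. Write $p=p(\alpha)$.

Let $\bar\pi$ attain $\tau$. Give $N+\lceil\kappa\sqrt N\rceil$ agents the mixture of $\alpha_N$ and $\bar\pi$ with weights proportional to $N+(\kappa-\beta)\sqrt N$ and $\beta\sqrt N$. Both weights are positive for large $N$. The central limit theorem for bounded arrays gives
$$\frac{K_{\rm het}-Np(\alpha_N)}{\sqrt N}\Rightarrow\xi,\qquad \frac{K_{\rm hom}-Np(\alpha_N)}{\sqrt N}\Rightarrow\xi+\xi'+v .$$
Here $\xi\sim\mathcal N(0,C)$ and $\xi'\sim\mathcal N(0,B)$ are independent, and $v=\beta p(\bar\pi)+(\kappa-\beta)p$.

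We have $p_A(\bar\pi)\ge p_A^*/\tau'$. Applying (7) at $x=p_A/p_A^*$ shows that $v_A>0$ and
$$v_A\ge z\sqrt{p_A(p_A^*-p_A)}\ge z\sqrt{B_{AA}} .$$
Thus all coordinates of $\xi'+v$ are strictly positive with probability at least $1-G\Phi(-z)>1-\varepsilon$.

By Skorokhod representation and gluing of couplings, both normalized counts can be coupled to $(\xi,\xi')$ with errors tending to zero in probability. For large $N$ in the subsequence, $K_{\rm hom}\ge K_{\rm het}$ then holds with probability greater than $1-\varepsilon$. No reward loses more than $\varepsilon$, which is a contradiction.

**A lower-bound construction.** Suppose $y\ge0$ satisfies $y\cdot p(\pi)\le1$ for all $\pi$, with equality for a mixture $\alpha$. Write $p=p(\alpha)$, $\sigma_A=\sqrt{p_A(1-p_A)}$ and $s_A=\sqrt{C_{AA}}$.

For $z>0$, let the reward be the indicator that
$$K_A\ge h_A:=Np_A-zs_A\sqrt N-N^{1/4}\qquad\text{for every goal }A .$$
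This is a reward with $U=\min$, where $T_j$ indicates that all requirements on coordinate $j$ are met.

Assign $N\alpha(\pi)+O(1)$ agents to each policy in the support of $\alpha$. This team earns at least $1-G\Phi(-z)-o(1)$. In a deterministic environment it earns $1$ for large $N$.

Suppose $n=N+O(\sqrt N)$ agents share a policy with goal probabilities $q$, and earn at least $\Phi(z')-o(1)$ for a fixed $z'>0$. Then for every goal,
$$nq_A\ge h_A+z'\sigma_A\sqrt N-o(\sqrt N).$$
Indeed, suppose the mean fell short by $\gamma\sqrt N$ along a subsequence, with $\gamma>0$. Binomial tails increase with $q_A$, so the central limit theorem would bound the limiting success probability by $\Phi(z'-\gamma/\sigma_A)$. If $\sigma_A=0$, Chebyshev's inequality would bound it by zero.

Multiplying by $y_A$ and summing gives
$$n\ge N+(z'\,y\cdot\sigma-z\,y\cdot s)\sqrt N-o(\sqrt N).\tag{8}$$

**Part 2.** Suppose every strictly positive $y$ had a unique maximizer of $y\cdot p$ among the finitely many vectors $p(\pi)$ of deterministic policies. That maximizer would be locally constant in $y$, hence constant on the positive orthant. Letting $y$ approach each coordinate vector would give $\tau=1$.

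So if $\tau>1$, some strictly positive $y$ has two distinct maximizing vectors. Scale the maximum to $1$, and let $\alpha$ mix the corresponding policies equally. Then $\sigma_A^2=s_A^2+B_{AA}$, with $B_{AA}>0$ for some $A$. Hence $y\cdot\sigma>y\cdot s$.

Apply (8) with $z=z_{\varepsilon/G}$ and $z'=z_{2\varepsilon}$. Since $z'/z\to1$ as $\varepsilon\to0$, the coefficient of $\sqrt N$ is positive for small $\varepsilon$.

**Part 3.** Here $s=0$, $p_A^*=1$ and $\max_\pi\min_Ap_A(\pi)=1/\tau$. The minimax theorem gives $y\ge0$ with $\sum_Ay_A=\tau$ and $y\cdot p(\pi)\le1$ for all $\pi$.

For $\alpha=\bar\pi$ we have $p_A\ge1/\tau$ for every goal, which forces equality wherever $y_A>0$. Thus $y\cdot p=1$ and $y\cdot\sigma=\sqrt{\tau-1}$. Apply (8) with $z'=z_\varepsilon$. ∎

### A.6 Proof of Theorem 3.3

The function $\Lambda-1$ is increasing and concave, and vanishes at zero. Multiplying its argument by $1+o(1)$ therefore multiplies its value by $1+o(1)$. Elementary estimates of the logarithm give
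$$\max(y,\sqrt{2y})\le\Lambda(y)-1\le\sqrt{2y}+y.\tag{9}$$

**Upper bound.** It suffices to match fixed allocations $x_1,\dots,x_N$. Let $\ell=\ln(2M/\varepsilon)$, $\Lambda=\Lambda(M\ell/N)$, $\theta=\ln\Lambda$ and $c=1-e^{-\theta}$.

Take $\xi_i\sim\mathrm{Poi}(\theta/c)$ copies of each $x_i$. For each task $j$, add $B_j\sim\mathrm{Poi}(\ell/c)$ copies of an allocation with largest $j$-th entry. All counts are independent. Their total mean is $(N\theta+M\ell)/c=N\Lambda$.

Fix $j$, and number the allocations in decreasing order of their $j$-th entry. The process
$$\exp\Bigl(\theta\bigl(r-B_j-\textstyle\sum_{i\le r}\xi_i\bigr)\Bigr),\qquad r=0,\dots,N,$$
is a nonnegative martingale with mean $e^{-\ell}$. Domination can fail on task $j$ only if it exceeds $1$. By the maximal inequality and a union bound, domination fails with probability at most $\varepsilon/2$.

By (1) and (2), $k_\varepsilon(N)\le N(\Lambda-1)+O_\varepsilon(\sqrt{N\Lambda})$. By (9), the second term is of smaller order, uniformly in $N$.

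**Lower bound.** Let $b=\lfloor N/M\rfloor$ and $U=\min$. Let $T$ indicate that the $b$ largest entries sum to at least $b$. This $T$ is Schur-convex, and $R_{\rm het}(N)=1$.

Suppose a shared policy puts full effort on task $j$ with probability $q_j$, so that $\sum_jq_j\le1$. Since $\Pr(\mathrm{Poi}(n)\ge n)\ge1/2$, a team of $n$ such agents succeeds with probability at most
$$2\prod_j\Pr\bigl(\mathrm{Poi}(nq_j)\ge b\bigr)\le2\Pr\bigl(\mathrm{Poi}(n/M)\ge b\bigr)^M.\tag{10}$$
The inequality holds because $\lambda\mapsto\Pr(\mathrm{Poi}(\lambda)\ge b)$ is a gamma distribution function, which is increasing and log-concave.

Let $a=\ln M-2\ln\ln M$. Substituting $t=b\Lambda(y)$ in the gamma tail integral gives
$$\Pr\bigl(\mathrm{Poi}(b\Lambda(a/b))<b\bigr)=\frac{b^be^{-b}}{(b-1)!}\int_{a/b}^\infty\frac{e^{-by}}{\Lambda(y)-1}\,dy .$$
The prefactor is at least $\sqrt b/e$. On $[a/b,(a+1)/b]$, (9) bounds the denominator by $(1+\sqrt2)(a+1)/\sqrt b$. The probability is therefore at least $e^{-a}/(18(a+1))$.

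Since $Me^{-a}/(a+1)\to\infty$, the bound (10) tends to zero uniformly for $n\le bM\Lambda(a/b)$. Writing $g(t)=t(\Lambda(Ma/t)-1)$, we obtain $k_\varepsilon(N)\ge g(bM)-M$ for large $M$.

For $t\ge M$, with $\Lambda=\Lambda(Ma/t)$,
$$g'(t)=\frac{\Lambda\ln\Lambda}{\Lambda-1}-1\le\ln\Lambda(a).$$
Hence $g(N)-g(bM)=O(M\ln\ln M)$, while $g(N)\ge Ma$ by (9). Thus $k_\varepsilon(N)\ge(1-o(1))g(N)$. As $a\sim\ln M$, this proves the claim. ∎

### A.7 Proof of Theorem 3.4

**Upper bound.** Fix a step and condition on the whole public signal. The agents' efforts at that step are independent, with some laws $\mu_i$ on $\mathbb R_{\ge0}^M$. The uniform mixture has law $m/N$. It suffices to prove the multiplicative bound in this setting, and then to integrate over the signal and sum over steps.

Put $p=\varepsilon/(4M)\le1/8$ and $\nu=\ln(1/p)+2$. Include in $\mathcal F_0$ a Poisson process $Z$ of intensity $m$.

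For agent $i$, take $\mathrm{Poi}(\ln(1/p))$ *primary* draws from $\mu_i$. Independently, apply Lemma A.1 with $w_i$ and $\varphi\equiv1$. Let $X_i$ be the first primary draw if there is one, and the lemma's point otherwise.

Let $\Pi$ collect $Z$, all primary draws, and all the Poisson processes from the lemma. It is Poisson with intensity $\nu m$.

Define $L_i'$ to be the lemma's shortfall if there are no primary draws, and zero otherwise. Then $\Pi\ge X-\sum_iL_i'+Z$. By (3) and the lemma,
$$\mathbb Q\bigl(L_i'(A)=1\mid\mathcal F_{i-1}\bigr)\le p\,\mu_i(A)$$
for every set $A$ determined by $\mathcal F_0$. A union bound over sets of $r$ agents gives
$$\mathbb Q\Bigl(\sum_iL_i'(A)\ge r\Bigm|\mathcal F_0\Bigr)\le\frac{(p\,m(A))^r}{r!}.$$

Fix a task $j$. The $j$-ranks of $Z$ form a unit-rate Poisson process on $[0,N]$. Extend it to the half-line, include the extension in $\mathcal F_0$, and call its points $t_1<t_2<\cdots$.

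If domination fails on task $j$, then $\sum_iL_i'(A_{j,t_r})\ge r$ for some $r\ge1$. Since $\mathbb E\,t_r^{\,r}=(2r-1)!/(r-1)!$, this has $\mathbb Q$-probability at most
$$\sum_{r\ge1}\binom{2r-1}{r}p^r\le\frac p{1-4p}\le\frac{\varepsilon}{2M}.$$

The number of primary draws is independent of $X_i$ and the past, so it keeps its law under $\mathbb Q$. With claim 2 of the lemma, this shows that $|\Pi|$ is stochastically at most $N+\mathrm{Poi}(\nu N)$ under $\mathbb Q$.

We have $\ln(2/\varepsilon)\le\nu\le\ln(M/\varepsilon)+4$, so (2) gives $\mathbb Q(|\Pi|>n)\le\varepsilon/2$. With $\mathbb Q$-probability at least $1-\varepsilon$, therefore, $\Pi$ dominates $X$ and $|\Pi|\le n$. Equations (1) and (4) complete the upper bound.

**Lower bound.** Each agent first commits irrevocably to one of $N$ stations. The signal then places the $M$ tasks at $M$ distinct, uniformly random stations. An agent has effort $1$ on a task at its station, and effort $0$ on the others. With $U=\min$ and $T=\max$, we have $R_{\rm het}(N)=1$.

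Suppose $n\ge1$ agents choose stations independently with probabilities $q_i$. Station $i$ is occupied with probability $o_i=1-(1-q_i)^n$. Occupancy counts are negatively associated (Dubhashi and Ranjan, 1998), so a set $I$ of stations is fully occupied with probability at most $\prod_{i\in I}o_i$.

Maclaurin's inequality and concavity bound the expected reward by
$$\Bigl(\frac1N\sum_io_i\Bigr)^M\le\bigl(1-(1-1/N)^n\bigr)^M\le\exp\bigl(-Me^{-n/(N-1)}\bigr).$$
For this to be at least $1-\varepsilon\ge e^{-2\varepsilon}$, we need $n\ge(N-1)\ln(M/(2\varepsilon))$. ∎

## B Limitations and Open Questions

- **Remaining gaps.** Theorems 3.1 and 3.3 differ by a logarithmic factor. We do not know whether noise can raise the worst-case premium above that of the allocation game. For noisy finite environments with $\tau>1$, Theorem 3.2 determines the order of the premium but not its constant.
- **Interactions.** Collisions, communication, and feedback combined with private state are outside our models.
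- **Learning.** The shared policy of Theorem 3.1 must remember one private random draw. We show how to construct it from a heterogeneous team. Whether gradient-based training finds an equally good shared policy directly remains open.
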